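# The order of non-linear filtering from polynomial statistics of the observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the continuous time non-linear filter can be recovered from finitely many polynomial functionals of the observation path. The coefficients and the test function belong to $C_b^\infty$, and the signal and observation noises are independent. Suppose that the signal noise acts on the sensor function and that the test function lies outside an explicit hyperplane. Then the least worst-case error over a $\theta$-Hölder ball, $0\le\theta\le1$, obtainable from $n$ statistics of degree at most $q$ fixed in advance, is of exact order $n^{-(q-1+(q+1)\theta)}$. Adaptively chosen statistics give the same order in the number of bits read, up to logarithms. A Kusuoka-Lyons-Victoir filter with positive weights attains this order and is continuous in the supremum norm. For random observations and $q\ge2$, the optimal order of the mean error is $3q/2$, up to logarithms, among time-stepping methods which read polylogarithmically many bits per step. No finite-precision method of degree $q$ exceeds the order $(3q+1)/2$.

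**Keywords:** Cubature on Wiener space; robust filtering; order barriers; Borsuk-Ulam theorem

## 1 Introduction

In stochastic filtering one estimates a diffusion $X$, the *signal*, from the *observation process* $Y_t=\int_0^th(X_s)ds+W_t$. The object of interest is $\pi_T(\varphi)=\mathbb E[\varphi(X_T)|\mathcal Y_T]$, where $\mathcal Y_T$ is generated by the observations up to time $T$. By a theorem of Clark [6], $\pi_T(\varphi)=F(Y)$ for a functional $F$ which is continuous in the supremum norm. A numerical method cannot store the whole path $Y$. It first reduces the path to finitely many statistics, and this reduction limits the accuracy of everything that follows.

Picard's filter [19] keeps the increments of $Y$ and has order one. Crisan and Ortiz-Latorre [9] combined it with the Kusuoka-Lyons-Victoir (KLV) cubature method [17], and found that Picard's error cancels the advantage of a high degree cubature formula. They later constructed discretisations of any order in the mean [10], which integrate the full observation path against the signal noise. Crisan, Lobbe and Ortiz-Latorre [8, Remark 3] then asked about *pathwise* rates. They expected no better than $1/2-\varepsilon$ for those discretisations, and suggested that a high pathwise order would require giving up continuity in the supremum norm.

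The standard ways of reaching a high order, such as stochastic Taylor schemes, signature methods [13] and Wiener chaos expansions [16], use statistics which are polynomials in the path. The order barriers known to us concern point values, as in Clark and Cameron [7], or linear functionals, as in Dickinson [11]. They use the fact that Brownian motion remains Gaussian after such conditioning, which fails already for quadratic statistics.

In this paper we find the barrier for every degree $q$. The coefficients and $\varphi$ are in $C_b^\infty$ and the noises are independent. For the lower bounds listed below, the signal noise must act on $h$ (condition (ND), satisfied by any elliptic signal with non-constant sensor), and $\varphi$ must lie outside a hyperplane.

1. On a $\theta$-Hölder ball, the optimal order from $n$ statistics of degree at most $q$ is exactly $q-1+(q+1)\theta$. The lower bound allows arbitrary polynomials of the whole path, fixed in advance, and arbitrary post-processing. It extends, up to a logarithm, to adaptive methods when bits are counted.
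2. A KLV filter with positive weights attains this order and is continuous in the supremum norm. Hence robustness is compatible with any pathwise order, even for merely continuous observations.
3. For random observations and $q\ge2$, the optimal order of the mean error of finite-precision time-stepping methods is $3q/2$, up to logarithms.

Both exponents exceed by $q$ the usual orders, $(q+1)\theta-1$ and $q/2$, of schemes using $q$-fold iterated integrals. Without (ND), we express the pathwise exponent through the Lie brackets of the model.

The upper bounds rest on the loss of differential order in commutators, a device familiar from splitting methods for Schrödinger equations [2]. For the lower bounds we construct observation paths whose effect on the filter, at fixed amplitudes, depends essentially on products of more than $q$ signs. The construction borrows from concatenated dynamical decoupling [15]. We then show that polynomials of degree $q$ cannot recover the sum of these products. This uses a Borsuk-Ulam theorem of the type found in [12] and an inequality from multiparty communication complexity [1], [14].

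The paper is organised as follows. Section 2 contains the notation and the expansion of the robust filter. Section 3 proves the upper bounds and defines the KLV filter. Section 4 constructs the special observation paths, and Section 5 contains the results on polynomials. In Section 6 we prove the lower bounds and state the main results.

## 2 Basic notation and preliminaries

### 2.1 The robust filter

The signal solves
$$dX_t=V_0(X_t)dt+\sum_{j=1}^pV_j(X_t)\circ dB^j_t$$
in $\mathbb R^d$, with an arbitrary initial law $\pi_0$. The observation is $k$-dimensional, and $X_0$, $B$, $W$ are independent. The $V_j$, $h$ and $\varphi$ belong to $C_b^\infty$. Put $L\triangleq V_0+\frac12\sum_{j\ge1}V_j^2$, and let $\|\cdot\|_j$ be the norm of $C_b^j$.

Let $y:[0,T]\to\mathbb R^k$ be continuous, with $y_0=0$. For $s\le t$ put $z_u=y_u-y_s$ and
$$U^y_{s,t}f(x)\triangleq\mathbb E\Big[f(X_t)\exp\Big(-\int_s^tz_u\cdot dh(X_u)-\frac12\int_s^t|h(X_u)|^2du\Big)\Big|X_s=x\Big],$$
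where the first integral is an Itô integral against the semimartingale $h(X)$. Define
$$R^y_{s,t}f\triangleq U^y_{s,t}(e^{z_t\cdot h}f),\qquad\rho^y_t(f)\triangleq\pi_0(R^y_{0,t}f),\qquad F(y)\triangleq\frac{\rho_T^y(\varphi)}{\rho_T^y(\mathbf 1)}.$$
Then $R^y_{s,u}R^y_{u,t}=R^y_{s,t}$. We have $F(Y)=\pi_T(\varphi)$ almost surely, and $\rho^y_T(\mathbf 1)$ is the density of the law of $Y$ with respect to Wiener measure $\tilde{\mathbb P}$; see [6] and [3, Chapters 3 and 5].

Define operators $\mathcal G_\gamma$, for $\gamma\in\mathbb N_0^k$ with $|\gamma|\le2$, by
$$\sum_\gamma z^\gamma\mathcal G_\gamma\triangleq L-\tfrac12|h|^2-\sum_{i}z^i\Big(\sum_{j\ge1}(V_jh^i)V_j+Lh^i\Big)+\tfrac12\sum_{j\ge1}(z\cdot V_jh)^2. \tag{2.1}$$
The operator $\mathcal G_\gamma$ has order at most $2-|\gamma|$.

**Lemma 2.1** *Let $\zeta$ be the oscillation of $y$ on $[s,t]$. Then*
$$\|U^y_{s,t}f\|_j+\|R^y_{s,t}f\|_j\le e^{C_j(1+\zeta+(t-s)\zeta^2)}\|f\|_j,\qquad R^y_{s,t}\mathbf 1\ge e^{-C(1+\zeta)},$$
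$$U^y_{s,t}f=f+\int_s^tU^y_{s,u}\Big(\sum_\gamma z_u^\gamma\mathcal G_\gamma f\Big)du. \tag{2.2}$$
*If $\|y\|_\infty\le1$, then $|\rho_t^y(f)-\rho^0_t(f)|\le C\|y\|_\infty\|f\|_0$.*

**Proof.** The exponent has a finite variation part bounded by $C(1+\zeta)$, and a martingale part with quadratic variation at most $C(t-s)\zeta^2$. The $x$-derivatives of the exponent and of $X_t$ have norm at most $C(1+\zeta)$ in every Lebesgue space of finite exponent. Hölder's and Jensen's inequalities give the first two bounds. Equation (2.2) is Itô's formula. The last bound follows because the exponent is affine in $y$. ■

For operators, $A=O(\varepsilon)$ means that for each $j$ there are $j'$ and $C$ with $\|Af\|_j\le C\varepsilon\|f\|_{j'}$. We call the intervals $[t_{l-1},t_l]$ of a partition *cells*, and write $R_l^y$, $U^y_l$ and $\Delta_ly$ for the corresponding operators and increment. We will repeatedly use the identity
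$$\rho^y_T(\psi)-\rho_T^{y'}(\psi)=\sum_l\rho^{y'}_{t_{l-1}}\big((R^y_l-R^{y'}_l)R^y_{t_l,T}\psi\big). \tag{2.3}$$
For $\psi=\varphi-F(y')$, its left side equals $\rho_T^y(\mathbf 1)(F(y)-F(y'))$.

### 2.2 Lie monomials

Fix an integer $M$. Let $\mathcal T$ be the free associative algebra on letters $g_\gamma$, $|\gamma|\le2$, modulo words of length at least $M$. A *Lie monomial* $w$ is a non-zero iterated bracket of letters. We denote by $a(w)$ its number of letters and by $b(w)$ the sum of $|\gamma|$ over these letters. The same bracket of the operators $\mathcal G_\gamma$ is denoted by $\mathcal G_w$. Each commutator loses one differential order, so $\mathcal G_w$ has order at most $a(w)-b(w)+1$. Therefore
$$\mathcal G_w=0\quad\text{if }b(w)>a(w)+1. \tag{2.4}$$

For a continuous path $z$ on a cell of length $\delta$, let $S(z)\in\mathcal T$ be the terminal value of the solution of $\dot S=S\sum_\gamma z^\gamma g_\gamma$, started at $1$. By Chen's theorem [5], $\log S(z)$ is a Lie polynomial. In a fixed basis of Lie monomials,
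$$\log S(z)=\sum_w\ell_w(z)\,w .$$
Each $\ell_w$ is a homogeneous polynomial of degree $b(w)$ in $z$. It involves only Lebesgue integrals, so it is continuous in the supremum norm, and
$$|\ell_w(z)|\le C\delta^{a(w)}\|z\|_\infty^{b(w)}. \tag{2.5}$$

For a vector $\ell=(\ell_w)$, define $\mathrm{Exp}(\ell)$ by expanding $\exp(\sum_w\epsilon^{a(w)}\ell_w\mathcal G_w)$ modulo $\epsilon^M$ and then setting $\epsilon=1$. This is an operator valued polynomial in $\ell$. It does not involve the coordinates for which $\mathcal G_w=0$. Iterating (2.2) $M$ times gives, uniformly for bounded $\zeta$,
$$U^y_l=\mathrm{Exp}\big(\ell(y-y_{t_{l-1}})\big)+O(\delta^M). \tag{2.6}$$

**Definition 2.2** *For $q\ge1$ and $\theta\in[0,1]$, let*
$$r_q(\theta)\triangleq\min\{a(w)+\theta b(w)-1:\ b(w)>q,\ \mathcal G_w\notin\mathbb R\,\mathrm{Id}\},$$
*where $w$ ranges over Lie monomials of all lengths and $\min\varnothing=\infty$. A monomial $w$ is* visible *if*
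$$\kappa_w\triangleq\rho^0_T\big(\mathcal G_w(\varphi-F(0))\big)\ne0 .$$

By (2.4), we always have $r_q(\theta)\ge q-1+(q+1)\theta$.

**Remark 2.3** Every $w$ with $\mathcal G_w\notin\mathbb R\,\mathrm{Id}$ is visible for some $\pi_0$, $\varphi$ and all small $T$. Indeed, $\kappa_w\to\pi_0(\mathcal G_w(\varphi-\pi_0(\varphi)))$ as $T\to0$. If $\mathcal G_w$ has positive order at a point, take the Dirac mass at that point and a suitable $\varphi$. If $\mathcal G_w$ is multiplication by a non-constant function, take that function as $\varphi$, with a two-point prior.

Consider the condition

**(ND)** $V_jh^i(x)\ne0$ for some $i$, some $j\ge1$ and some $x$ in the support of the law of $X_T$.

**Proposition 2.4** *Under (ND), $r_q(\theta)=q-1+(q+1)\theta$. The minimum is attained by a monomial $w_q$ with $a(w_q)=q$ and $b(w_q)=q+1$. This monomial is visible for every $\varphi$ outside a hyperplane $\mathcal H_q\subset C_b^\infty$.*

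**Proof.** Let $V=\sum_{j\ge1}(V_jh^i)V_j$ and $w_q=\mathrm{ad}_{g_{e_i}}^{q-1}g_{2e_i}$. By (2.1), $\mathcal G_{w_q}$ is multiplication by $\pm\frac12V^qh^i$.

By the support theorem [20], the support of the law of $X_T$ is the closure of the set of endpoints of controlled trajectories. It is invariant under the flow $e^{sV}$, since a large control reproduces this flow, as accurately as we wish, during a short final interval.

The function $s\mapsto h^i(e^{sV}x)$ is bounded and has positive derivative at $0$. It is therefore not a polynomial, and its $q$-th derivative is not constant. Hence $V^qh^i$ is not constant on the support of the law of $X_T$. This law is equivalent to $\rho_T^0$, so the linear functional $\varphi\mapsto\kappa_{w_q}$ does not vanish at $\varphi=V^qh^i$. ■

### 2.3 Polynomial statistics

Fix $H>0$. Let $\mathcal B_\theta$ be the set of continuous paths with $y_0=0$ and $|y_t-y_s|\le H|t-s|^\theta$.

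A *statistic of degree at most $q$* is a real function $Q$ of the path whose restriction to every finite dimensional space of Lipschitz paths is a polynomial of degree at most $q$. Our upper bounds will use only continuous polynomials. Put
$$e_n(q,\theta)\triangleq\inf\ \sup_{y\in\mathcal B_\theta}\big|F(y)-\Psi(Q_1(y),\dots,Q_n(y))\big|,$$
where the infimum is over all such statistics and all functions $\Psi$.

An *adaptive method with $N$ bits* asks $N$ questions of the form "is $Q(y)\ge0$?". Each $Q$ has degree at most $q$ and may depend on the earlier answers. The output is any function of the answers. Let $e_N^{\rm ad}(q,\theta)$ be the least worst-case error of such methods on $\mathcal B_\theta$. The set of paths producing a given sequence of answers is called a *leaf*. By bisection, a bounded statistic can be read to precision $n^{-C}$ with $O(\log n)$ bits.

For random observations, divide $[0,T]$ into $\nu$ equal *windows*. Each question must now use an element of the Wiener chaoses of order at most $q$ generated by the increments in a single window. Let $\bar e_{N,\nu}(q)$ be the infimum of $\mathbb E|F(Y)-\hat F|$ over the outputs $\hat F$ of such methods, under the true law of $Y$. A method with $\nu$ uniform time steps is of this form, and $\nu=1$ imposes no locality at all.

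Constants may depend on the model, $\varphi$, $T$, $H$, $q$, $\theta$ and $M$, but not on $n$, $N$ or $\nu$.

## 3 Cubature applied to the robust filter

In this section the partition is uniform, with $n$ cells of length $\delta=T/n\le1$. The *$q$-data* of a cell are the components of its increment and the numbers $\ell_w$ with $b(w)\le q$. They form a bounded number of statistics of degree at most $q$.

### 3.1 Paths with the same data

**Proposition 3.1** *Let $r\le r_q(\theta)$ be finite and let $M\ge r+1$. If the $q$-data of $y,y'\in\mathcal B_\theta$ differ by at most $\delta^M$ on every cell, then $|F(y)-F(y')|\le Cn^{-r}$.*

**Proof.** We compare the two expansions (2.6) on a cell. The coordinates with $b(w)\le q$ contribute $O(\delta^M)$. By (2.5), those with $b(w)>q$ and non-scalar $\mathcal G_w$ contribute $O(\delta^{r+1})$. The remaining operators are scalars. Up to $O(\delta^M)$, they multiply $\mathrm{Exp}$ by a number $e^{s_l}$ with $|s_l|\le C\delta$. Thus
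$$R^y_l=e^{s_l}R_l^{y'}+O(\delta^{r+1}).$$
Telescoping as in (2.3) gives $\rho_T^y(\psi)=e^{\sum s_l}\rho_T^{y'}(\psi)+O(\delta^r)$. Take $\psi=\varphi-F(y')$ and use the lower bound on $\rho^y_T(\mathbf 1)$. ■

### 3.2 The cubature approximation

We now turn the $q$-data into weights on the cubature tree. Take $M=2q+1$.

For a multi-index $\alpha$ with entries in $\{0,\dots,p\}$, let $\|\alpha\|$ be its length plus its number of zeros. Let $V_\alpha$ be the corresponding composition of vector fields and $J_\alpha$ the iterated Stratonovich integral of $(t,B)$. By [17], there are paths $\omega_j$ of bounded variation on $[0,1]$ and weights $\lambda_j>0$, finite in number, such that
$$\sum_j\lambda_jJ_\alpha(\omega_j)=\mathbb E[J_\alpha],\qquad\|\alpha\|\le8q+2 .$$
Let $\xi_j(x)$ be the endpoint of the signal equation started at $x$ and driven by the Brownian rescaling of $\omega_j$ to $[0,\delta]$. We also recall from [17] the expansion
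$$f(X_\delta)=\sum_{\|\alpha\|\le4q+1}V_\alpha f(x)J_\alpha+O(\delta^{2q+1}), \tag{3.1}$$
which holds uniformly in $x$, both in $L^2$ and on each rescaled cubature path.

Go through the multi-indices with $\|\alpha\|\le4q+1$ in order of increasing degree. Keep $\alpha$ when $J_\alpha$, on $[0,1]$, is not almost surely a linear combination of the integrals already kept. This gives a set $\mathcal I$, which contains the empty index, and an invertible matrix $G=(\mathbb E[J_\beta J_{\beta'}])_{\beta,\beta'\in\mathcal I}$.

Adjoin the variables $J_\alpha$ to the signal, so that $V_jJ_{\alpha*i}=1_{\{i=j\}}J_\alpha$. Statements (2.4) and (2.6) remain valid, with the same proofs, on functions $\sum f_\alpha(x)J_\alpha$ with $f_\alpha\in C_b^\infty$. We always evaluate at the initial point, where $J_\varnothing=1$ and the other $J_\alpha$ vanish.

Let $\hat\ell$ be the coefficient vector of the $l$-th cell, with all coordinates satisfying $b(w)>q$ set to zero. Define
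$$c_{l,\beta}(x)\triangleq\mathrm{Exp}(\hat\ell)J_\beta(x),\qquad v_{l,j}(x)\triangleq\sum_{\beta,\beta'\in\mathcal I}\delta^{-\|\beta\|/2}c_{l,\beta}(x)(G^{-1})_{\beta\beta'}J_{\beta'}(\omega_j),$$
$$\bar R_lf(x)\triangleq\sum_j\lambda_j\,v_{l,j}(x)\,e^{\Delta_ly\cdot h(\xi_j(x))}f(\xi_j(x)).$$
Finally, put $\bar\rho_l=\pi_0\bar R_1\cdots\bar R_l$ and $\bar\pi^{n,y}_T=\bar\rho_n/\bar\rho_n(\mathbf 1)$. For a Dirac prior, this measure is carried by the leaves of the usual cubature tree.

**Theorem 3.2** *For all large $n$ and all $y\in\mathcal B_\theta$, the weights $v_{l,j}$ are positive and*
$$|\bar\pi_T^{n,y}(\varphi)-F(y)|\le Cn^{-(q-1+(q+1)\theta)}.$$
*The approximation depends on $y$ only through the $q$-data, and is continuous on $\mathcal B_\theta$ in the supremum norm.*

**Proof.** By (2.1) and the Leibniz rule, a product of $a$ operators $\mathcal G_\gamma$ has the form $\sum_{\|\alpha\|<2a}f_\alpha V_\alpha$, with the additional term $L^a$ when every $\gamma$ is zero. Its coefficient in $\mathrm{Exp}(\hat\ell)$ is $O(\delta^a)$, and equals $\delta^a/a!$ when every $\gamma$ is zero. Since $V_\alpha J_\beta=1_{\{\alpha=\beta\}}$ at the initial point,
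$$c_{l,\beta}=\delta^{\|\beta\|/2}\big(\mathbb E[J_\beta]+O(\delta^{1/2})\big),$$
where the expectation refers to $[0,1]$. The vector $(\mathbb E[J_\beta])$ is the column of $G$ indexed by $\varnothing$. Hence $v_{l,j}=1+O(\delta^{1/2})$, which proves positivity.

Put $r=q-1+(q+1)\theta\le2q$. By the shuffle identity, the cubature formula integrates $J_\alpha J_\beta$ exactly when $\|\alpha\|,\|\beta\|\le4q+1$. For $\beta\in\mathcal I$ we therefore obtain, using (2.4)–(2.6),
$$\sum_j\lambda_jv_{l,j}(x)\,\delta^{\|\beta\|/2}J_\beta(\omega_j)=c_{l,\beta}(x)=U^y_lJ_\beta(x)+O(\delta^{r+1}). \tag{3.2}$$
Every other $J_\alpha$ is almost surely a combination of the $J_\beta$ with $\beta\in\mathcal I$ and $\|\beta\|\le\|\alpha\|$. The same relation holds on the cubature paths, since the square of the difference is integrated exactly. After rescaling to $[0,\delta]$ its coefficients remain bounded. So the two outer members of (3.2) agree up to $O(\delta^{r+1})$ for all indices of degree at most $4q+1$. Applying (3.1) to $e^{\Delta_ly\cdot h}f$ gives
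$$\|\bar R_lf-R^y_lf\|_0\le C\delta^{r+1}\|f\|_{4q+3}. \tag{3.3}$$

Let $u_l=R^y_{t_l,T}\mathbf 1$. This function is bounded above and below and has bounded derivatives. By (3.3), $\bar\rho_l(u_l)=(1+O(\delta))\bar\rho_{l-1}(u_{l-1})$. Hence $c\le\bar\rho_l(\mathbf 1)\le C$. For $\psi=\varphi-F(y)$ it follows that
$$\bar\rho_n(\psi)=\sum_l\bar\rho_{l-1}\big((\bar R_l-R^y_l)R^y_{t_l,T}\psi\big)=O(\delta^r).$$
The last assertion follows from the continuity of the $q$-data. ■

### 3.3 Random observations

**Proposition 3.3** *There is $C_0$ such that $\bar e_{N,\nu}(q)\le C\nu^{-3q/2}$ whenever $\nu\ge2$ and $N\ge C_0\nu\log\nu$.*

**Proof.** We may assume that $\nu$ is large. Take $n=\nu$ and $M=2q+1$. Divide $[-1,1]$ into intervals of length at most $\delta^M$. For each $q$-datum, record which of these intervals, or which of the two remaining half-lines, contains it. Let $\mathcal S$ be the resulting $\sigma$-algebra. Under $\tilde{\mathbb P}$, the increments on different cells are conditionally independent given $\mathcal S$.

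Let $K$ be one plus the $1/3$-Hölder norm of $Y$. Split any interval into $\lceil K\rceil$ equal parts and apply Lemma 2.1 to each part. This shows that the norm of $R^Y_{s,t}$ on $C_b^j$ is at most $\exp(C_jK^{5/3})$. By Fernique's theorem, this bound has moments of all orders.

Let $Y'$ be obtained from $Y$ by resampling the increments in one cell, conditionally on $\mathcal S$. Let $\zeta,\zeta'$ be the two oscillations in that cell. If both are at most one, (2.4)–(2.6) give
$$R_l^Y-R_l^{Y'}=O\big(\delta^q(\zeta+\zeta')^{q+1}+\delta^M\big).$$
The complementary event has probability $O(e^{-c/\delta})$. For $\psi\in\{\mathbf 1,\varphi\}$ we conclude that $\tilde{\mathbb E}|\rho_T^Y(\psi)-\rho_T^{Y'}(\psi)|^2\le C\delta^{3q+1}$. The Efron-Stein inequality yields $\tilde{\mathbb E}\,\mathrm{Var}(\rho_T^Y(\psi)|\mathcal S)\le C\delta^{3q}$.

Put $\hat F=\tilde{\mathbb E}[\rho_T^Y(\varphi)|\mathcal S]/\tilde{\mathbb E}[\rho_T^Y(\mathbf 1)|\mathcal S]$. Then $|\hat F|\le\|\varphi\|_0$, and
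$$\mathbb E|F(Y)-\hat F|=\tilde{\mathbb E}|\rho^Y_T(\varphi)-\hat F\rho^Y_T(\mathbf 1)|\le C\delta^{3q/2}.\qquad■$$

## 4 Balanced observation paths

A *loop* is a Lipschitz path which vanishes at both ends of its interval. The series $S$ is multiplicative under concatenation of loops. A *family in $b$ variables* is a map $x\mapsto z_x=\sum_{j=1}^bx^jz_j$, where the $z_j$ are loops on a common interval. Then $S(z_x)$ is a polynomial in $x$.

We call the family *balanced* if $S(z_x)=E(x)+D(x)$, with $E$ even in every variable and $D$ odd in every variable. In that case $D(x)=x^1\cdots x^b\tilde D(x)$, where $\tilde D$ is even in every variable. We write $\mathrm{val}\,A$ for the length of the shortest word occurring in $A$.

**Lemma 4.1** *Let $w$ be a Lie monomial with $a=a(w)<M$ and $b=b(w)\ge1$. There is a balanced family in $b$ variables on $[0,1]$ such that $\mathrm{val}\,D\ge a$ and*
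$$\tilde D(0)=c_ww+\text{longer words},\qquad c_w\ne0 .$$

**Proof.** We first describe a balancing step. Suppose that the variables are split into two non-empty sets, and that
$$S=S_{00}+S_{10}+S_{01}+S_{11},$$
where $S_{ij}$ has parity $i$ in every variable of the first set and parity $j$ in every variable of the second. Suppose also that
$$\mathrm{val}\,S_{11}\ge a,\qquad\mathrm{val}\,S_{10}+\mathrm{val}\,S_{01}>a. \tag{4.1}$$
Let $\sigma$ change the sign of one variable in each set. Concatenate $z_x$ with $z_{\sigma x}$. The new series $S'=S\,(S_{00}-S_{10}-S_{01}+S_{11})$ has the same form, with
$$S'_{10}=[S_{10},S_{00}]+[S_{01},S_{11}],\qquad S'_{01}=[S_{01},S_{00}]+[S_{10},S_{11}],$$
$$S'_{11}=S_{00}S_{11}+S_{11}S_{00}-S_{10}S_{01}-S_{01}S_{10}.$$
Only $S_{00}$ contains the empty word, with coefficient one. Hence (4.1) persists, the part of $S_{11}$ of length $a$ is doubled, and $\min(\mathrm{val}\,S_{10},\mathrm{val}\,S_{01})$ increases. After $M$ repetitions the family is balanced.

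We now argue by induction on $w$. Fix a scalar loop $\chi\ge0$ which is not identically zero.

- If $w=g_{e_i}$, take $z_x=x\chi e_i$. A family in one variable is always balanced.
- If $w=g_{e_i+e_j}$, take $z_x=\chi\,(x^1e_i+x^2e_j)$. The part of $S_{11}$ of length one is a non-zero multiple of $x^1x^2w$, and (4.1) holds. Apply the balancing step.
- If $w=\pm[w_1,g_0]$, let $E+D$ be the series for $w_1$. Concatenate its family with the same family with one sign changed. The result, $(E^2-D^2)+[D,E]$, is balanced. Since $E(0)=\exp(tg_0)$ for some $t>0$, it has the required leading term.
- If $w=[w_1,w_2]$ with $b(w_1),b(w_2)\ge1$, take families for $w_1$ and $w_2$ in disjoint variables. Form the concatenation whose series is
$$(E_1+D_1)(E_2+D_2)(E_1-D_1)(E_2-D_2).$$
Here $\mathrm{val}\,S_{10}>a(w_1)$ and $\mathrm{val}\,S_{01}>a(w_2)$. Moreover $S_{11}=[D_1,D_2]$ up to words longer than $a$. Apply the balancing step.

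These cases are exhaustive, because $g_0$ is the only Lie monomial with $b=0$. Finally, rescale time to $[0,1]$. This multiplies all words of a given length by the same positive number. ■

We arrange $mb$ variables as $x=(x_l^j)_{l\le m,\,j\le b}$, and call $x^j=(x^j_l)_{l\le m}$ the $j$-th *group*. Put
$$s_l(x)\triangleq x_l^1\cdots x_l^b,\qquad\Sigma(x)\triangleq\sum_{l=1}^ms_l(x).$$

**Proposition 4.2** *Let $w$ be visible, with $a=a(w)$ and $b=b(w)\ge2$, and let $c_1>0$. For all large $m$ there is a linear map $x\mapsto y_x$ into the Lipschitz paths, sending $[-1,1]^{m\times b}$ into $\mathcal B_\theta$, with the following property. If two points $x,x'$ of this cube satisfy $|x_l^j|=|x'^j_l|$ for all $l,j$ and $\Sigma(x)-\Sigma(x')\ge c_1m$, then*
$$|F(y_x)-F(y_{x'})|\ge c\,m^{1-a-\theta b}.$$

**Proof.** Take $M=a+b+2$ and the family of Lemma 4.1. Let $\varepsilon,\tau>0$ be small. Divide $[T-\tau,T]$ into $m$ cells of length $\delta$, and put $\eta=\varepsilon\delta^\theta$. Let $y_x$ vanish before $T-\tau$ and equal $\eta z_{x_l}((t-t_{l-1})/\delta)$ on the $l$-th cell. Then
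$$|y_x(t)-y_x(s)|\le C\eta\min(1,|t-s|/\delta)\le C\varepsilon|t-s|^\theta,$$
so $y_x\in\mathcal B_\theta$ for small $\varepsilon$.

The polynomials $E$ and $\tilde D$ take the same values at $\eta x_l$ and $\eta x'_l$. By (2.6),
$$R_l^{y_x}-R_l^{y_{x'}}=\eta^b\delta^a\big(s_l(x)-s_l(x')\big)\big(c_w\mathcal G_w+O(\varepsilon^2+\delta)\big)+O(\delta^M).$$
Lemma 2.1 gives $R^y_{t,T}=\mathrm{Id}+O(T-t+\|y\|_\infty)$, and therefore
$$\rho^{y'}_s\big(\mathcal G_wR^y_{t,T}(\varphi-F(y'))\big)\to\kappa_w\quad\text{as }s,t\to T\text{ and }\|y\|_\infty,\|y'\|_\infty\to0. \tag{4.2}$$
Substitution in (2.3) yields
$$\rho_T^{y_x}(\mathbf 1)\big(F(y_x)-F(y_{x'})\big)=c_w\kappa_w\eta^b\delta^a\sum_l\big(s_l(x)-s_l(x')\big)(1+\vartheta_l)+O(\delta^{M-1}).$$
We can fix $\varepsilon$ and $\tau$, independently of $m$, so that $|\vartheta_l|\le c_1/4$. The sum is then at least $c_1m/2$, and the last term is negligible for large $m$. ■

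## 5 The limits of polynomials of low degree

Throughout this section, $b\ge2$ is fixed.

### 5.1 Statistics fixed in advance

**Lemma 5.1** *Let $Q_1,\dots,Q_n$ be polynomials of degree less than $b$ on $\mathbb R^{m\times b}$, where $m\ge2^{b+1}bn$. There are $x,x'\in[-1,1]^{m\times b}$, differing only in the sign of the last group, such that $Q_i(x)=Q_i(x')$ for all $i$ and $\Sigma(x)-\Sigma(x')\ge m$.*

**Proof.** Write $Q_i=\sum_{A\subset\{1,\dots,b\}}Q_{i,A}$, where $Q_{i,A}$ is odd under $x^j\mapsto-x^j$ for $j\in A$, and even for $j\notin A$. The component with $A=\{1,\dots,b\}$ is zero, because the degree is less than $b$.

Put $K=2^bn$. Choose $p_1,\dots,p_m\in\mathbb R^{K+1}$ such that any $K+1$ of them are linearly independent. By compactness, after multiplying them by a large number, every unit vector $u$ satisfies $|p_l\cdot u|<1$ for at most $K$ indices. Let $\phi(u)_l$ be $p_l\cdot u$ truncated to $[-1,1]$. Then $\phi$ is continuous and odd on the sphere $\mathbb S^K$. For $(u_1,\dots,u_{b-1})\in(\mathbb S^K)^{b-1}$, set
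$$x^j=\phi(u_j)\quad(j<b),\qquad x^b_l=x^1_l\cdots x_l^{b-1}.$$
Every $s_l(x)$ is a square, and all but at most $bK$ of them equal one. Hence $\Sigma(x)\ge m/2$.

Replacing each $u_j$ by $\epsilon_ju_j$, with $\epsilon_j=\pm1$, multiplies $Q_{i,A}(x)$ by $\prod_{j\in A}\epsilon_j$, where $\epsilon_b=\epsilon_1\cdots\epsilon_{b-1}$. This character is non-trivial when $A$ is non-empty and proper. The corresponding functions $Q_{i,A}(x)$ thus form a section of a sum of at most $K$ line bundles over $(\mathbb{RP}^K)^{b-1}$.

The top Stiefel-Whitney class of this sum is a product of at most $K$ non-zero linear forms in
$$\mathbb F_2[t_1,\dots,t_{b-1}]/(t_1^{K+1},\dots,t_{b-1}^{K+1}).$$
The product is non-zero in the polynomial ring, and there are no relations in degree at most $K$. So the section has a zero. At this zero $Q_i(x)=Q_{i,\varnothing}(x)=Q_i(x')$, while $\Sigma(x')=-\Sigma(x)$. ■

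### 5.2 Adaptive questions

The next inequality is that of Babai, Nisan and Szegedy [1]. Its use for polynomials goes back to Håstad and Goldmann [14].

**Lemma 5.2** *Let the $x^j_l$ be independent and identically distributed, and let $\tilde x$ be an independent copy. Let $P$ be a real polynomial in which no monomial involves all $b$ groups. For real numbers $\xi_l$,*
$$\Big|\mathbb E\exp\Big(\mathrm iP(x)+\mathrm i\sum_l\xi_ls_l(x)\Big)\Big|^{2^b}\le\prod_l\Gamma(\xi_l),\qquad\Gamma(\xi)\triangleq\mathbb E\cos\Big(\xi\prod_{j=1}^b(x_1^j-\tilde x_1^j)\Big).$$

**Proof.** Apply the Cauchy-Schwarz inequality once for each group. The $j$-th application replaces the phase by the difference of its values at $x^j$ and $\tilde x^j$. The $b$ differences annihilate $P$ and turn $s_l$ into $\prod_j(x_l^j-\tilde x_l^j)$. These products are independent and symmetric. ■

For uniform signs, $\Gamma(\xi)=1-2^{-b}(1-\cos2^b\xi)$. For standard Gaussian variables, $\Gamma(\xi)=\mathbb E\exp(-\xi^2\prod_{j\ge2}(x_1^j-\tilde x_1^j)^2)$, which is strictly decreasing in $|\xi|$.

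**Lemma 5.3** *There are $c_1,C>0$ with the following property. If $N\ge2$ and $m\ge CN\log N$, every adaptive method with $N$ questions of degree less than $b$ has a leaf containing points $x,x'\in\{\pm1\}^{m\times b}$ with $\Sigma(x)-\Sigma(x')\ge c_1m$.*

**Proof.** Give the discrete cube the uniform law, and choose a leaf $A$ of probability at least $2^{-N}$.

The answers to one question, over the whole cube, are described by linear inequalities in the coefficients of $Q$. There are at most $m^C$ coefficients, and the inequalities have entries $\pm1$. By Cramer's rule we may assume that $Q$ is integer valued and bounded by $\exp(m^C)$. The indicator of an interval in $\mathbb Z/K\mathbb Z$ has Fourier coefficients of total modulus $O(\log K)$. It follows that $1_A$ is a combination of functions $e^{\mathrm iP}$, $\deg P<b$, with coefficients of total modulus at most $m^{CN}$. By Lemma 5.2,
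$$\big|\mathbb E[1_Ae^{\mathrm i\xi\Sigma}]\big|\le m^{CN}e^{-cm}\quad\text{for }2^b\xi\in[\pi/2,\pi].$$

Let $\Delta$ be the oscillation of $\Sigma$ on $A$. The left side is the modulus of a polynomial of degree at most $\Delta$ in $e^{\mathrm i\xi}$. Lagrange interpolation at $\Delta+1$ equally spaced points of the arc bounds its value at $\xi=0$. This gives
$$2^{-N}\le C^\Delta m^{CN}e^{-cm}.$$
Hence $\Delta\ge c_1m$ once $m/(N\log N)$ is large enough. ■

## 6 Optimality of the KLV filter

### 6.1 The pathwise lower bound

**Proposition 6.1** *Let $w$ be visible with $b(w)>q$, and put $r=a(w)+\theta b(w)-1$. Then $e_n(q,\theta)\ge cn^{-r}$ and $e_N^{\rm ad}(q,\theta)\ge c(N\log N)^{-r}$ for $n\ge1$ and $N\ge2$.*

**Proof.** A statistic of degree at most $q$, evaluated at $y_x$, is a polynomial in $x$ of degree less than $b(w)$. Take $m$ to be a large multiple of $n$, or of $N\log N$, and apply Lemma 5.1 or Lemma 5.3. We obtain two paths $y_x,y_{x'}$ on which the method gives the same output. By Proposition 4.2, its error is at least $cm^{-r}$ on one of them. ■

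### 6.2 The lower bound for random observations

**Proposition 6.2** *Assume (ND), $q\ge2$ and $\varphi\notin\mathcal H_q$. Put $\mu=(3q+1)/2$. For $N\ge2$ and $1\le\nu\le N$,*
$$\bar e_{N,\nu}(q)\ge c\,\nu^{1/2}(N\log^3N)^{-\mu}.$$

**Proof.** By monotonicity we may assume that $N$ is large. Put $b=q+1$ and $M=2q+1$. Refine the windows into $m$ equal cells of length $\delta$, where $N\le m\le2N$. Give the method, in addition, the quantised $q$-data of every cell, as in Proposition 3.3. It now asks $N'\le Cm\log m$ questions, each within one window.

*Step 1. Choice of a leaf.* Let $\varepsilon,\tau>0$ be small constants, fixed in Step 3. Let $\Omega_0$ be the event that $\|Y\|_\infty\le\varepsilon$ and that the oscillation on each cell is at most $\delta^{1/2}\log m$. Then $\tilde{\mathbb P}(\Omega_0)\ge p_0>0$ for large $m$. On $\Omega_0$ the density $\rho_T^Y(\mathbf 1)$ is bounded below.

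It is therefore enough to prove the following: if $\Omega_1=\Omega_0\cap\{|F(Y)-\hat F|\le e\}$ has $\tilde{\mathbb P}$-probability at least $p_0/2$, then $e$ satisfies the asserted lower bound. Since there are at most $2^{N'}$ leaves, one of them, $A$, satisfies
$$\tilde{\mathbb P}(\Omega_1|A)\ge p_0/4,\qquad\tilde{\mathbb P}(A)\ge2^{-N'}p_0/8 .$$
Fix $y^*\in A\cap\Omega_1$ and put $\psi=\varphi-F(y^*)$.

*Step 2. Linearisation.* Let $\tilde O$ denote bounds up to powers of $\log m$, and let $\ell^l(y)$ be the coefficient vector on the $l$-th cell. Take $y\in A\cap\Omega_1$. The $q$-data of $y$ and $y^*$ differ by at most $\delta^M\le\delta^{\mu+3/2}$. By (2.4) and (2.5), the coordinates with $\mathcal G_v\ne0$ are $\tilde O(\delta^\mu)$ when $b(v)=q+1$, and $\tilde O(\delta^{\mu+3/2})$ when $b(v)\ge q+2$. Hence
$$R^y_l-R^{y^*}_l=\sum_{b(v)=q+1}\big(\ell^l_v(y)-\ell^l_v(y^*)\big)T_{l,v}+\tilde O(\delta^{\mu+3/2}),$$
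where $T_{l,v}=\partial_v\mathrm{Exp}(\ell^l(y^*))\circ e^{\Delta_ly^*\cdot h}=\mathcal G_v+\tilde O(\delta^{1/2})$.

In particular, $R_l^y-R_l^{y^*}=\tilde O(\delta^\mu)$ and $R^y_{t_l,T}-R^{y^*}_{t_l,T}=\tilde O(\delta^{\mu-1})$. Define
$$Z(y)\triangleq\sum_l\sum_{b(v)=q+1}k_{l,v}\,\ell^l_v(y),\qquad k_{l,v}\triangleq\rho^{y^*}_{t_{l-1}}\big(T_{l,v}R^{y^*}_{t_l,T}\psi\big).$$
The $k_{l,v}$ are bounded deterministic numbers. By (2.3),
$$\rho^y_T(\mathbf 1)\big(F(y)-F(y^*)\big)=Z(y)-Z(y^*)+\tilde O(\delta^{\mu+1/2}+\delta^{2\mu-2}).$$
The output is constant on $A$, and $\mu\ge7/2$. Therefore
$$\tilde{\mathbb P}\big(|Z(Y)-Z(y^*)|\le Ce+\delta^{\mu+1/4}\,\big|\,A\big)\ge p_0/4. \tag{6.1}$$

*Step 3. Insertion of balanced loops.* Divide each cell contained in $[T-\tau,T]$ into $\lceil\log^3m\rceil$ subcells of length $\delta'$. On each subcell $u$, with left endpoint $t_u$, place the loop
$$t\mapsto\varepsilon_0\sqrt{\delta'}\,z_{x_u}\big((t-t_u)/\delta'\big),$$
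where $z$ is the family of Lemma 4.1 for $w_q$. Call the resulting path $\tilde y_x$.

Let $x$ be standard Gaussian. For a small fixed $\varepsilon_0$, the covariance of $\tilde y_x$ in the Cameron-Martin space is at most the identity. So we can realise the $\tilde{\mathbb P}$-Brownian motion as $Y=Y^\circ+\tilde y_x$, with $Y^\circ$ independent of $x$. Given $Y^\circ$, every question is a polynomial in $x$ of degree less than $b$.

Given $Y^\circ$, the function $Z(Y)$ is a polynomial of degree $b$ in $x$, with top part $Z(\tilde y_x)$. A monomial which involves all groups has degree one in each of them. On the other hand, balance implies that the exponents of $x_u^1,\dots,x_u^b$ in any monomial of $Z(\tilde y_x)$ have the same parity. Thus the only monomials involving all groups are the $s_u(x)$.

By Lemma 4.1, the coefficient of $s_u(x)$ in the logarithm of the series of its cell is $\varepsilon_0^b\delta'^\mu(c_{w_q}w_q+O(\delta))$. By (4.2), we can fix $\varepsilon$ and $\tau$ so that the coefficient of every $s_u(x)$ in $Z(Y)$ has modulus at least $c\,\delta'^\mu$. Put $\xi_0=\delta'^{-\mu}$.

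*Step 4. One window.* Write $A=\bigcap_jA_j$ and $Z=\sum_jZ_j$, according to the windows. Conditionally on $A$, the $Z_j$ are independent, with characteristic functions $\phi_j(\xi)=\tilde{\mathbb E}[e^{\mathrm i\xi Z_j}|A_j]$. Let $N_j$ be the number of questions defining $A_j$. We have
$$\sum_j\big(N_j+\log(1/\tilde{\mathbb P}(A_j))\big)\le Cm\log m .$$
At least a fixed fraction of the windows contain $c(m/\nu)\log^3m$ subcells or more. By Markov's inequality, at least $c\nu$ of these also satisfy
$$N_j+\log(1/\tilde{\mathbb P}(A_j))\le C(m/\nu)\log m .$$
Call these windows *good*.

Normalise each non-trivial question so that $\tilde{\mathbb E}Q^2=1$. The Carbery-Wright inequality [4] states that $\tilde{\mathbb P}(|Q|\le t)\le C_qt^{1/q}$. Let $\chi$ be the trapezoid function which equals one on $[e^{-m^2},e^{m^2}]$ and zero outside $[0,2e^{m^2}]$. The indicator of either answer agrees with $\chi(\pm Q)$ outside an event of probability $Ce^{-m^2/q}$. Moreover,
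$$|\hat\chi(t)|\le C\min\big(e^{m^2},|t|^{-1},e^{m^2}t^{-2}\big),$$
so $\|\hat\chi\|_{L^1}\le Cm^2$.

Apply Fourier inversion to each factor $\chi(\pm Q)$, and then Lemma 5.2 conditionally on $Y^\circ$. For a good window and every $|\xi|\ge\xi_0$, we obtain
$$|\phi_j(\xi)|\le\frac{(Cm^2)^{N_j}e^{-c(m/\nu)\log^3m}+CN_je^{-m^2/q}}{\tilde{\mathbb P}(A_j)}\le\frac1m .$$

*Step 5. Anti-concentration.* For integers $s\ge1$ we have $1-\cos st\le s^2(1-\cos t)$, and hence $1-|\phi_j(s\xi)|^2\le s^2(1-|\phi_j(\xi)|^2)$. Taking $s=\lceil\xi_0/|\xi|\rceil$ in the good windows gives
$$\prod_j|\phi_j(\xi)|\le e^{-c\nu\xi^2/\xi_0^2},\qquad0<|\xi|\le\xi_0 .$$
Esseen's inequality [18, Chapter 1] bounds the probability of any interval of length $\lambda$ by $C\lambda\int_{|\xi|\le1/\lambda}|\phi(\xi)|d\xi$, where $\phi$ is the characteristic function. Together with (6.1), this yields
$$\frac{p_0}4\le C\,\frac{(e+\delta^{\mu+1/4})\,\xi_0}{\sqrt\nu}+\frac Cm .$$
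Since $\delta^{\mu+1/4}\xi_0\to0$, we conclude that $e\ge c\sqrt\nu\,\delta'^\mu$. ■

### 6.3 Main results

**Theorem 6.3** *Let $q\ge1$ and $\theta\in[0,1]$, and suppose that $r=r_q(\theta)$ is finite. For $n\ge1$ and $N\ge2$,*
$$e_n(q,\theta)\le Cn^{-r},\qquad e^{\rm ad}_N(q,\theta)\le C(N/\log N)^{-r}.$$
*If one of the monomials attaining $r_q(\theta)$ is visible, then also*
$$e_n(q,\theta)\ge cn^{-r},\qquad e^{\rm ad}_N(q,\theta)\ge c(N\log N)^{-r}.$$
*In particular, under (ND) and for $\varphi\notin\mathcal H_q$,*
$$c\,n^{-(q-1+(q+1)\theta)}\le e_n(q,\theta)\le C\,n^{-(q-1+(q+1)\theta)},$$
*and the KLV filter of Section 3.2 attains this order.*

**Proof.** For the upper bounds, read the $q$-data, either exactly or to precision $\delta^M$. Return $F(y')$ for any $y'\in\mathcal B_\theta$ compatible with the readings, and apply Proposition 3.1. The lower bounds are Proposition 6.1. The last statement follows from Proposition 2.4 and Theorem 3.2. ■

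**Theorem 6.4** *Assume (ND), $q\ge2$ and $\varphi\notin\mathcal H_q$. For $\nu\ge2$ and $N\ge C_0\nu\log\nu$,*
$$c\,\nu^{-3q/2}\Big(\frac N\nu\log^3N\Big)^{-(3q+1)/2}\le\bar e_{N,\nu}(q)\le C\nu^{-3q/2}.$$
*Thus $3q/2$ is the optimal order, up to logarithms, when $N/\nu$ is polylogarithmic in $\nu$. Without any locality restriction, for $N\ge2$,*
$$c\,(N\log^3N)^{-(3q+1)/2}\le\bar e_{N,1}(q)\le C(N/\log N)^{-3q/2}.$$

**Proof.** Combine Propositions 3.3 and 6.2, noting that $\bar e_{N,1}\le\bar e_{N,\nu}$. ■

For example, under these assumptions quadratic statistics give order $3$ in the mean and the optimal order $5/2$ on the $\frac12$-Hölder ball. On a ball in the supremum norm they give order $1$, whereas linear statistics do not give uniform convergence at all.

**Remark 6.5** Three questions are left open. The first is the gap of $1/2$ in the last display of Theorem 6.4. The second is the power of statistics which are both adaptively chosen and read with infinite precision. The third is computational cost: Theorem 3.2 concerns the full cubature tree, and we have not analysed its pruning.
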